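# BAYESIAN GOODNESS-OF-FIT TESTING WITHOUT BARTLETT'S PARADOX

Claude

*Autonomous unpublished manuscript*

The Bayes factor of Verdinelli and Wasserman (1998) tests a parametric model against an infinite-dimensional exponential family whose prior has a single scale hyperparameter $w$. We ask what happens when this prior is made vague. For a normal null, with the reference prior on location and scale, Bartlett's paradox does not occur. The Bayes factor stays bounded as $w\to\infty$ for every nonconstant data set. It converges in probability to the Bayes factor for the normal against a mixture of the normal and two Gumbel families. With the default weights and at least ten basis terms, this limit is always below 4. An analogous limit holds for other location–scale nulls with regular tails. For normal data, the weights originally proposed and at least seven basis terms, we find the exact order of the Bayes factor along every sequence $w_n\ge1$. It rises to $n^{3/4}$ at $w=n^{1/4}$ and then falls. On the way down, the test becomes the Jarque–Bera test and then the skewness test. For untruncated geometric weights we also find limit laws under fixed hyperpriors with a polynomial tail and little mass near zero, such as the inverse gamma.

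*Key words and phrases.* Bayes factor, Bartlett's paradox, extreme value distribution, Gaussian process prior, smooth test.

## 1. Introduction

A Bayes factor depends on the spread of the prior under the alternative. If that spread is sent to infinity, the Bayes factor ordinarily favors the null without bound, whatever the data [Bartlett (1957), Lindley (1957); see Robert (2014)]. Large prior variances are therefore regarded as safe for the null and costly in power.

Verdinelli and Wasserman (1998), henceforth VW, constructed a goodness-of-fit test that appears to follow this pattern. They multiply a normal density by an exponentiated Legendre series with Gaussian coefficients. The amplitude $\tau$ of the series has a half-normal prior with scale $w$. In their simulations, rejections of a true null become rarer as $w$ increases, and their closed-form approximation to the Bayes factor tends to infinity with $w$. Our aim is to find what the exact Bayes factor does.

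Briefly, the answer comes from Laplace's method. When $\tau$ is large, the perturbed density piles up at the maximum of the Gaussian process. If the maximum is interior, the pile has a normal shape. If it is at an endpoint, the pile has an extreme value shape. The free location and scale then restore the pile to the size of the data, and the reference prior charges nothing for doing so. Thus the normal model sits inside the alternative twice, at $\tau=0$ and at $\tau=\infty$. The second copy determines the vague limit. For wide or heavy-tailed hyperpriors, it also determines the large sample behavior.

Previous theory for nonparametric Bayes factors mainly concerns consistency and bounds on rates. See Dass and Lee (2004), Ghosal, Lember and van der Vaart (2008), McVinish, Rousseau and Mengersen (2009) and the review by Chib and Kuffner (2016). Berger and Guglielmi (2001) recommend plotting the Bayes factor against a hyperparameter. The closest observation that we know is due to Tokdar and Martin (2021), whose Dirichlet mixture alternative collapses to the normal at both extremes of its precision parameter. Here the limit is not the null, and we also determine how it is approached. Strachan and van Dijk (2014) give parametric exceptions to Bartlett's paradox by using special divergent priors. Johnson and Rossell (2010) show that, in regular parametric problems, priors vanishing rapidly at the null make the Bayes factor grow faster than any power of $n$. We shall see that this can fail here.

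We describe the model in Section 2 and find the vague limit in Section 3. The large sample results are stated in Section 4 and proved in Section 5. Section 6 contains closing remarks.

## 2. The model and the prior

Let $f$ be a positive continuous density on $\mathbb R$ with distribution function $F$. Write $\varphi$ and $\Phi$ in the standard normal case. Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, let $\xi_1,\xi_2,\ldots$ be independent $N(0,1)$, and let $2\le m\le\infty$. Define

$$
W(u)=\sum_{j=1}^m\frac{\xi_j}{c_j}\phi_j(u),\qquad g_\tau(u)=\frac{e^{\tau W(u)}}{\int_0^1e^{\tau W}},\qquad h_\tau(x)=f(x)g_\tau(F(x)).
$$

Under the null, the $(Y_i-\mu)/\sigma$, $1\le i\le n$, are independent with density $f$. Under the alternative they are independent with density $h_\tau$, given $W$ and $\tau$. Both models use the prior $d\mu\,d\sigma/\sigma$.

The weights $c_j$ are positive, and we assume throughout that

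$$
\sum_{j\le m}j^d/c_j<\infty \tag{1}
$$

for an integer $d\ge7$. This covers both choices for which VW prove consistency of the Bayes factor, $c_j=j^{8+\varepsilon}$ and $c_j=(1+\varepsilon)^j$. Their numerical work uses $c_j=2^j$ and $m=10$.

Put $\|\sum a_j\phi_j\|=\sum j^d|a_j|$ and $M=1+\|W\|$. All moments of $M$ are finite. We have $|\phi_j|\le\sqrt{2j+1}$, and the $\phi_j$ are uniformly bounded on compact subsets of $(0,1)$ [Szegő (1975), Section 7.3]. Markov's inequality then shows that $W\in C^2[0,1]$, with norm at most $CM$. Bernstein's inequality gives the same conclusion in $C^d$ on each compact subinterval of $(0,1)$.

Let $z=-\mu/\sigma$ and $s=1/\sigma$. The prior becomes $\nu(dz,ds)=s^{-2}dz\,ds$, and the integrated likelihood of a density $q$ is

$$
I(q)=\int\prod_{i=1}^n\{s\,q(z+sY_i)\}\,\nu(dz,ds).
$$

We use three standard facts, each obtained by a change of variables [see Berger, Pericchi and Varshavsky (1998)].

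(a) $I(q)$ is unchanged if $q$ is shifted or rescaled.

(b) $I(q)/I(f)$ is the likelihood ratio of the maximal invariant $\{(Y_i-Y_1)/|Y_2-Y_1|\}_{i\le n}$. In particular, it has mean 1 under the null.

(c) If $n=2$, then $I(q)=1/(2|Y_1-Y_2|)$ for every $q$.

Write $E_W$ and $P_W$ for integration over $W$. If $\tau$ has prior density $p$, the Bayes factor $B$ in favor of the null satisfies

$$
\frac1B=\int_0^\infty R(\tau)p(\tau)\,d\tau,\qquad R(\tau)=\frac{E_WI(h_\tau)}{I(f)}. \tag{2}
$$

The prior of VW is $p(\tau)=2\varphi(\tau/w)/w$. We denote its Bayes factor by $B(w)$.

## 3. The vague limit

Say that the upper tail of $F$ is *regular* if there are $a_t>0$, $b_t$ and an extreme value distribution function $e^{-\Lambda}$ such that, as $t\to\infty$,

$$
t\{1-F(b_t+a_tx)\}\to\Lambda(x),\qquad ta_tf(b_t+a_tx)\to-\Lambda'(x) \tag{3}
$$

in the interior of its support. Let $e_+=-\Lambda'e^{-\Lambda}$ be the limit density. Regularity of the lower tail, and its limit density $e_-$, are defined by reflection. The normal, logistic and Laplace distributions have regular tails with Gumbel limits. The $t$ distributions have regular tails with Fréchet limits [see Resnick (1987), Chapters 1 and 2].

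Let $p_0$ be the probability that $W$ attains its maximum in $(0,1)$.

**THEOREM 3.1.** *Fix $n\ge2$, suppose that both tails of $F$ are regular, and define*

$$
B_\infty=\frac{I(f)}{p_0I(\varphi)+\frac12(1-p_0)\{I(e_+)+I(e_-)\}}.
$$

(i) *For every nonconstant data set with $I(f)<\infty$, $\limsup_{w\to\infty}B(w)\le B_\infty<\infty$.*

(ii) *If $(Y_1,\ldots,Y_n)$ has any Lebesgue density, then $B(w)\to B_\infty$ in probability as $w\to\infty$.*

PROOF. Condition on $\xi_2,\xi_3,\ldots$, so that $W$ is a fixed function plus $\xi_1$ times a nonconstant linear function. The maximum of $W$ is convex in $\xi_1$, and the maximizer is unique wherever this convex function is differentiable. By Sard's theorem, for almost every $\xi_1$ the functions $W'$ and $W''$ have no common zero. Also $W'(0)W'(1)\ne0$ almost surely. By symmetry, each endpoint is the maximizer with probability $(1-p_0)/2$.

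Suppose first that the maximizer $u_*=F(x_*)$ is interior. Put $a=\{f(x_*)\sqrt{\tau|W''(u_*)|}\}^{-1}$. Laplace's method gives $ah_\tau(x_*+ax)\to\varphi(x)$ as $\tau\to\infty$.

Suppose next that $u_*=1$, and put $t=\tau W'(1)$. Then $\int_0^1e^{\tau\{W-W(1)\}}\sim1/t$. By (3),

$$
\tau\{W(F(b_t+a_tx))-W(1)\}\to-\Lambda(x).
$$

Hence $a_th_\tau(b_t+a_tx)\to e_+(x)$ in the interior of the support of $e_+$. The case $u_*=0$ is similar.

Fact (a) and Fatou's lemma now give $\liminf_{\tau\to\infty}R(\tau)\ge1/B_\infty$. A second use of Fatou's lemma gives $\liminf1/B(w)\ge1/B_\infty$. Since $p_0>0$ by (4) below, this proves (i).

By fact (b), both $1/B(w)$ and $1/B_\infty$ have mean 1 under the null. Therefore

$$
E|1/B(w)-1/B_\infty|=2E\{1/B_\infty-1/B(w)\}^+\to0
$$

by dominated convergence. Since $f>0$, (ii) follows. □

To bound $p_0$, note that $W'(0)>0>W'(1)$ forces an interior maximum. We have $\phi_j'(1)=(-1)^{j-1}\phi_j'(0)=j(j+1)\sqrt{2j+1}$. Let $V_e$ and $V_o$ be the sums of $\phi_j'(1)^2/c_j^2$ over even and odd $j\le m$. Then

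$$
p_0\ge\pi^{-1}\arctan\sqrt{V_e/V_o}>0. \tag{4}
$$

For $c_j=2^j$ and $m=10$, $V_e=32.498\ldots$ and $V_o=31.876\ldots$. The terms with $j>10$ sum to less than $0.2$. So $V_e>V_o$ for all $m\ge10$, and we obtain the following.

**COROLLARY 3.1.** *If $f=\varphi$, then $B_\infty\le1/p_0$. If also $c_j=2^j$ and $10\le m\le\infty$, then $\limsup_{w\to\infty}B(w)<4$ for every nonconstant data set of every size.*

For $f=\varphi$ the limit is easy to compute. With $\hat\sigma^2=n^{-1}\sum(Y_i-\bar Y)^2$,

$$
I(\varphi)=\frac{\Gamma((n-1)/2)}{2n^{n/2}\pi^{(n-1)/2}\hat\sigma^{n-1}},\qquad I(e_\pm)=\Gamma(n)\int_0^\infty s^{n-2}\Big\{\sum_ie^{\mp s(Y_i-\bar Y)}\Big\}^{-n}ds. \tag{5}
$$

The limiting test is no longer an omnibus test.

**COROLLARY 3.2.** *Let $f=\varphi$. Suppose that the data are i.i.d. from a symmetric distribution with finite positive variance and kurtosis in $[3/2,\infty]$. Then $B_\infty\to1/p_0>1$ almost surely as $n\to\infty$.*

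For the proof, see the Appendix. Symmetric unimodal distributions have kurtosis at least $9/5$. So the limit gives the same mild support to normality whether the data are normal, uniform or $t_3$.

REMARK. The reference prior is essential. Let $f=\varphi$ and give $(\mu,\sigma)$ a fixed proper prior, possibly a point mass. Then $Y_1-Y_2\to0$ in probability under the alternative as $w\to\infty$. The two marginal laws become singular, and $B(w)\to\infty$ in probability. This is why calculations with a fixed transformation show the usual paradox.

## 4. Large samples

From now on $f=\varphi$ and the data are i.i.d. normal. Let $H_j$ be the Hermite polynomials, orthonormal with respect to $\varphi$, and put

$$
\hat Z_j=n^{-1/2}\sum_iH_j\{(Y_i-\bar Y)/\hat\sigma\},\qquad j\ge3.
$$

These statistics are asymptotically independent $N(0,1)$. In particular, $\hat Z_3$ is $\sqrt{n/6}$ times the sample skewness, and $\hat Z_3^2+\hat Z_4^2$ is the statistic of Jarque and Bera (1980). We write $X_n\asymp_Px_n$ if $\log(X_n/x_n)$ is bounded in probability.

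### 4.1. The half-normal prior

**THEOREM 4.1.** *Let $7\le m\le\infty$, and let $w=w_n\ge1$ be any nonrandom sequence.*

(i) *We have*

$$
B(w)\asymp_P\min\big\{wn^{1/2},\ \max(n^{3/2}w^{-3},\ nw^{-3/2},\ n^{1/2}w^{-1/2},\ 1)\big\}.
$$

(ii) *Let $r\in\{1,2,3,4\}$, and suppose that $n/w^r\to0$ and $n/w^{r-1}\to\infty$. Then*

$$
B(w)=C_r\,n^{(r-1)/2}w^{-r(r-1)/4}\exp\Big(-\frac12\sum_{j=3}^{r+1}\hat Z_j^2\Big)\{1+o_P(1)\}.
$$

*The constant $C_r\in(0,\infty)$ depends only on $r$, $m$ and the weights, and $C_1=1/p_0$.*

Table 1 summarizes the theorem. The evidence for the null increases with $w$, as Bartlett's paradox suggests, but only until $w\asymp n^{1/4}$. No sequence $w_n\ge1$ gives evidence of larger order than $n^{3/4}$. Within the ranges in (ii), the weights $c_j$ affect only the constant.

TABLE 1. *The Bayes factor for normal data. The last column applies away from the ends of each range.*

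| Range of $w$ | Order of $B(w)$ | Equivalent statistic |
|---|---|---|
| $1$ to $n^{1/4}$ | $wn^{1/2}$ | not considered here |
| $n^{1/4}$ to $n^{1/3}$ | $n^{3/2}w^{-3}$ | $\hat Z_3^2+\hat Z_4^2+\hat Z_5^2$ |
| $n^{1/3}$ to $n^{1/2}$ | $nw^{-3/2}$ | Jarque–Bera |
| $n^{1/2}$ to $n$ | $n^{1/2}w^{-1/2}$ | squared skewness |
| above $n$ | $1$ | none: $B\to1/p_0$ |

The exponents have a simple explanation. After a peak of $h_\tau$ is standardized, the $j$th Taylor coefficient of its logarithm is of order $\tau^{-(j-2)/2}$. To fit $n$ normal observations, each coefficient with $j\ge3$ must be $O(n^{-1/2})$. For $n^{1/r}\le\tau\le n^{1/(r-1)}$, this is a real constraint when $3\le j\le r+1$. The prior probability of meeting these constraints is about

$$
b_r(\tau)=\prod_{j=3}^{r+1}\frac{\tau^{(j-2)/2}}{\sqrt n}=n^{-(r-1)/2}\tau^{r(r-1)/4}.
$$

### 4.2. Heavy-tailed priors

The same effect occurs with a prior that does not depend on $n$.

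**THEOREM 4.2.** *Let $m=\infty$ and let (1) hold for every $d$. Suppose that $p(\tau)\sim A\tau^{-a-1}$ as $\tau\to\infty$, with $A,a>0$. Define the integer $r\ge1$ and the exponent $\rho$ by*

$$
\frac{r(r-1)}4<a\le\frac{r(r+1)}4,\qquad\rho=\frac ar+\frac{r-1}4.
$$

*Suppose also that $\int_0^tp=O(t^b)$ as $t\to0$, for some $b>2\rho$.*

(i) *If $a<r(r+1)/4$, put $\beta=2a/r-(r-1)/2\in(0,1)$. There are constants $C_\pm\ge0$, not both zero and equal when $r$ is odd, such that*

$$
\frac{n^\rho}B=\exp\Big(\frac12\sum_{j=3}^{r+1}\hat Z_j^2\Big)\int_0^\infty v^{\beta-1}e^{-v^2/2}\big(C_+e^{v\hat Z_{r+2}}+C_-e^{-v\hat Z_{r+2}}\big)dv+o_P(1).
$$

(ii) *If $a=r(r+1)/4$, there is a constant $C>0$ such that*

$$
B=C\,\frac{n^\rho}{\log n}\exp\Big(-\frac12\sum_{j=3}^{r+2}\hat Z_j^2\Big)\{1+o_P(1)\}.
$$

The theorem applies to every inverse gamma prior on $\tau^2$, with $a$ equal to twice the shape parameter. These priors vanish to infinite order at the null, yet the Bayes factor grows only polynomially. The popular shape $0.001$ gives $B\asymp_Pn^{0.002}$, and the test is asymptotically the two-sided skewness test. Shape $3/4$ gives the Jarque–Bera test.

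## 5. Proofs of the large sample results

We first bound $R(\tau)$, then expand it for large $\tau$, and finally integrate over $\tau$.

By invariance we may take the data to be standard normal. Put $Z_j=n^{-1/2}\sum H_j(Y_i)$. For $j\ge3$ we have $\hat Z_j-Z_j=o_P(1)$, because $EH_j'(Y)=E\{YH_j'(Y)\}=0$.

Given $(\tau,z,s,W)$, let $q(y)=sh_\tau(z+sy)$. Let $Q$ denote both its distribution function and its measure. Put

$$
L=\prod_i\frac{q(Y_i)}{\varphi(Y_i)},\qquad S(\tau)=n\int E_WL\,d\nu .
$$

Then $R(\tau)=S(\tau)/S(0)$. By (5) and Stirling's formula,

$$
S(0)=\sqrt2\,\pi\exp\{(Z_1^2+Z_2^2)/2\}+o_P(1). \tag{6}
$$

Let $\mathbb F_n$ be the empirical distribution function. Fix a large $K$ and define

$$
G=\big\{\sqrt n\|\mathbb F_n-\Phi\|_\infty\le K,\ \ S(0)\ge1/K,\ \ \max_{j\le d}|Z_j|\le K\big\}.
$$

Since $\liminf_nP(G)\to1$ as $K\to\infty$, it is enough to argue on $G$. The positive constants $C$ and $c$ may depend on $K$, $r$ and the weights, and may change from line to line.

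### 5.1. Upper bounds

Fix $1\le r\le m-1$ and put $J=r+1$. Divide $[-1,1]$ into $2J+2$ equal cells. Let $\ell=\ell(z,s)$ be the shortest length of the image of a cell under $y\mapsto\Phi(z+sy)$.

One of the two cells adjacent to 0 is carried by $y\mapsto z+sy$ to an interval leading from $z$ away from the origin. So $\ell\le s\varphi(z)$, and for every Borel set $\mathcal Z$,

$$
\nu\{\ell\ge x,\ z\in\mathcal Z\}\le x^{-1}\int_{\mathcal Z}\varphi(z)\,dz. \tag{7}
$$

For fixed $(\tau,z,s)$, let $A_\varepsilon=\{W:\|Q-\Phi\|_\infty\le\varepsilon\}$. The next two lemmas hold for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a sufficiently small constant. In particular, every cell has $Q$-probability at least $c$ on $A_\varepsilon$.

**LEMMA 5.1.** *On $A_\varepsilon$, $(1+\tau M)\ell^2\ge c$.*

This says that a near-normal shape cannot be produced on a scale where $\tau W$ is almost linear. The proof is in the Appendix.

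**LEMMA 5.2.** *For every $k\ge0$, $E_W[M^k;A_\varepsilon]\le C_k(\varepsilon/\tau)^J\ell^{-J(J+1)/2}$.*

PROOF. Take two coefficient sequences $\xi,\xi'$ in $A_\varepsilon$ that agree beyond index $j\le J$. Their densities satisfy $\tilde q(y)/q(y)=\exp\{T(\Phi(z+sy))\}$, where $T$ is a polynomial of degree at most $j$. The coefficient of $u^j$ in $T$ is a nonzero constant times $\tau(\xi_j'-\xi_j)$.

The difference $\tilde q-q$ changes sign at most $j$ times, and its integral over any interval is at most $4\varepsilon$ in absolute value. Hence $\int|\tilde q/q-1|\,dQ\le4(j+1)\varepsilon$. It follows that the image of each cell contains a point at which $|T|\le C\varepsilon$.

Choose such points from $j+1$ alternate cells. They are at least $\ell$ apart, so the divided difference formula gives

$$
|\xi_j'-\xi_j|\le C\varepsilon/(\tau\ell^j).
$$

Now fix the coefficients beyond index $J$, and apply this bound successively for $j=J,\ldots,1$. By Fubini's theorem, the section of $A_\varepsilon$ in $\mathbb R^J$ has volume at most $\prod_{j\le J}C\varepsilon/(\tau\ell^j)$.

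Finally, $M^k$ times the normal density of $(\xi_1,\ldots,\xi_J)$ is at most $C_k(1+\sum_{j>J}j^d|\xi_j|/c_j)^k$. This has finite expectation. □

**PROPOSITION 5.1.** *Let $1\le r\le m-1$. For all large $n$, uniformly in $\tau$,*

$$
E[R(\tau);G]\le\begin{cases}Cb_r(\tau),&\tau\ge1,\\ C\min\{1,(\sqrt n\tau)^{-(r-1)}\},&\tau\le1.\end{cases}
$$

PROOF. We use a testing argument in the style of Ghosal, Ghosh and van der Vaart (2000). Since $E[L;G]=Q^n(G)$,

$$
E[R(\tau);G]\le Kn\int E_WQ^n(G)\,d\nu .
$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that $Q^n(\|\mathbb F_n-Q\|_\infty>t)\le2e^{-2nt^2}$ [Massart (1990)].

First consider $\|Q-\Phi\|_\infty>\varepsilon_0/2$. On $G$, for large $n$, some observation lies in $[-2,-1]$ and another in $[1,2]$. The empirical distribution of the remaining observations is at least $\varepsilon_0/4$ from $Q$. Therefore

$$
Q^n(G)\le2n^2\,Q[-2,-1]\,Q[1,2]\,e^{-cn}.
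$$

By fact (c), $\int Q[-2,-1]Q[1,2]\,d\nu\le1$ for every $W$. So this region contributes $O(e^{-cn})$, which is negligible.

In the remaining region, the same inequality gives

$$
Q^n(G)\le C\sum_{1\le x\le\varepsilon_0\sqrt n}e^{-x}\,1\{W\in A_{x/\sqrt n}\}, \tag{8}
$$

where the sum is over integers.

Let $\tau\ge1$. By Lemma 5.1, $1\le(CM\tau\ell^2)^k$ on $A_\varepsilon$ for every $k\ge0$. Use Lemma 5.2 directly when $\tau\ell^2\ge1$, and after inserting this factor with $k$ large when $\tau\ell^2<1$. With $\chi(x)=\min(x,1/x)$, we get

$$
E_W[M;A_\varepsilon]\le C\varepsilon^{r+1}\tau^{r(r-1)/4-1/2}\chi(\tau\ell^2). \tag{9}
$$

By (7), $\nu\{\tau\ell^2\ge x\}\le(\tau/x)^{1/2}$. Summing over dyadic ranges of $\tau\ell^2$ gives

$$
\int\chi(\tau\ell^2)\,d\nu\le C\tau^{1/2}\sum_{k\in\mathbb Z}2^{-|k|-k/2}\le C\tau^{1/2}. \tag{10}
$$

Combining (8)–(10) proves the first bound.

Let $\tau\le1$. The bound by a constant follows from $ER(\tau)=1$, so assume that $\tau\ge n^{-1/2}$. Put $\Delta=\min(1,|z|+|s-1|)$. The distribution function of $h_\tau$ is within $C\tau M$ of $\Phi$. Hence, on $A_\varepsilon$,

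$$
c\Delta\le\sup_y|\Phi(z+sy)-\Phi(y)|\le CM(\tau+\varepsilon).
$$

Also $1\le CM\ell^2$ by Lemma 5.1. Inserting powers of these two inequalities into Lemma 5.2 gives

$$
P_W(A_\varepsilon)\le C(\varepsilon/\tau)^J\ell^2\min\{1,(\tau+\varepsilon)^3/\Delta^3\}.
$$

On $\{\Delta\le1/2\}$, $\nu$ has a bounded density. Elsewhere we use $\int\ell^2d\nu\le2$, which follows from (7). Thus $\int P_W(A_\varepsilon)\,d\nu\le C(\varepsilon/\tau)^J(\tau+\varepsilon)^2$. By (8), the total is at most $Cn\tau^2(\sqrt n\tau)^{-J}$, as required. □

### 5.2. An expansion for large $\tau$

**PROPOSITION 5.2.** *Let $r\ge1$ and $r+3\le\min(m,d)$. There is a finite nonzero measure $\Omega_r$ on $\mathbb R$, symmetric when $r$ is odd, with the following property. If $\tau=\tau_n$ satisfies $n/\tau^{r-1}\to\infty$ and $(n/\tau^r)^{1/2}\to\zeta<\infty$, then*

$$
E\big[\,|R(\tau)/b_r(\tau)-\Psi_{r,\zeta}|\,;G\big]\to0,
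$$

*where*

$$
\Psi_{r,\zeta}=\exp\Big(\frac12\sum_{j=3}^{r+1}Z_j^2\Big)\int\exp\big(\zeta\kappa Z_{r+2}-\zeta^2\kappa^2/2\big)\,\Omega_r(d\kappa).
$$

PROOF. Note that $\tau\ge cn^{1/r}$. Put $J=r+1$, $V=W\circ\Phi$ and $\lambda=1/(\tau s^2)$. Define

$$
D(y)=\log\frac{q(y)}{\varphi(y)}=\tau V(z+sy)-\frac{(z+sy)^2}2+\frac{y^2}2+\text{const},
$$

and let $\eta_j=\sqrt nD^{(j)}(0)$ for $1\le j\le J$.

Since $m\ge J$, the vector $X=(V'(z),\ldots,V^{(J)}(z))$ has a nonsingular normal density $\gamma_z$. Regressing $W$ on $X$ gives $W=W^\perp+\sum_jX_j\omega_j$. Here $W^\perp$ is independent of $X$, with a law that we call $P_z$, and the $\omega_j$ are nonrandom functions depending on $z$. Both $\|\omega_j\|$ and $\sup\gamma_z$ are bounded for $z$ in compact sets.

*Step 1: localization.* By the *weight* of a set of triples $(z,s,W)$ we mean its contribution to $E[S(\tau);G]/b_r(\tau)$. We claim that the complement of the box

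$$
\{|z|,\ \lambda,\ 1/\lambda,\ |\eta|,\ \|W^\perp\|\le K_3\} \tag{11}
$$

has arbitrarily small weight, for all large $n$, if $K_3$ is large.

For large $K_1$, the following three sets have small weight:

- $\{\sqrt n\|Q-\Phi\|_\infty>K_1\}$, by the tail of the sum (8) and the exponential bound preceding it;
- $\{M>K_1\}$, because of the factor $M$ in (9);
- $\{|z|>K_1\}$, by using (7) with this restriction in (10).

Now take $K_2$ much larger than $K_1$. If $\lambda>K_2$, then $\tau\ell^2<1/K_2$, which corresponds to a tail of the series in (10). The set $\{|z|\le K_1,\lambda<1/K_2\}$ has $\nu$-measure $2K_1(\tau/K_2)^{1/2}$, and $\chi\le1$. So these two sets also have small weight.

On what remains, the mean value theorem gives a point in each cell at which $|D|\le C/\sqrt n$. Moreover, $|D^{(J+1)}|\le C\tau s^{r+2}\le C/\sqrt n$ on $[-1,1]$. Interpolating at points from $J+1$ alternate cells gives $|\eta|\le C$. Since $\|W^\perp\|\le CM$, the claim follows.

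*Step 2: change of variables.* As in the derivation of the Kac–Rice formula, replace $(s,X)$ by $(\lambda,\eta)$. We have

$$
X_1=\frac{sz+\eta_1/\sqrt n}{\tau s},\qquad X_2=\frac{s^2-1+\eta_2/\sqrt n}{\tau s^2},\qquad X_j=\frac{\eta_j}{\sqrt n\,\tau s^j}\quad(3\le j\le J).
$$

Computing the Jacobian, $n\,d\nu\,dP_W$ becomes

$$
\tfrac12\,b_r(\tau)\,\lambda^{r(r+3)/4}\gamma_z(X)\,dz\,d\lambda\,d\eta\,P_z(dW^\perp). \tag{12}
$$

Fix $(z,\lambda,\eta,W^\perp)$. Since $n/\tau^{r-1}\to\infty$, we have $X\to X_*=(0,-\lambda,0,\ldots,0)$. Hence $W\to W_*=W^\perp-\lambda\omega_2$ in norm. Put $V_*=W_*\circ\Phi$. The point $u_0=\Phi(z)$ is a nondegenerate local maximum of $W_*$. Let $\mathcal M$ be the event that it is the unique global maximizer.

We check that ties do not matter. Let $k$ be the even member of $\{r+2,r+3\}$. Up to a constant, $(u-u_0)^k$ lies in the span of $\phi_1,\ldots,\phi_m$, and its first $J$ derivatives vanish at $u_0$. So, up to an additive constant, $W^\perp$ is an independent process plus a nondegenerate normal multiple of $(u-u_0)^k$.

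Given that process, at most one value of the multiplier makes $u_0$ a nonunique global maximizer. All sufficiently negative values give $\mathcal M$. Thus ties have probability zero, and $P_z(\mathcal M)>0$.

*Step 3: the likelihood.* Put $T_n(y)=\sqrt n\{D(y)-D(0)\}$ and

$$
\bar q(y)=\varphi(y)e^{T_n(y)/\sqrt n}=\varphi(0)\frac{\varphi(z+sy)}{\varphi(z)}\,e^{\tau\{V(z+sy)-V(z)\}}.
$$

This is proportional to $q$. By Taylor's theorem,

$$
T_n(y)\to T(y)=\sum_{j=1}^{J}\frac{\eta_jy^j}{j!}+\frac{\zeta\kappa\,y^{r+2}}{\sqrt{(r+2)!}},\qquad\kappa=\frac{V_*^{(r+2)}(z)}{\lambda^{(r+2)/2}\sqrt{(r+2)!}}.
$$

Also $|T_n(y)|\le C(1+|y|^{r+2})$ when $|sy|\le1$.

If $u_0$ is not a global maximizer of $W_*$, then $\int\bar q\to\infty$ while $\int_{-1}^1\bar q$ stays bounded. Thus $Q[-1,1]\to0$, and $E[L;G]=Q^n(G)\to0$.

Suppose that $\mathcal M$ holds. We have $D''(y)=V''(z+sy)/\lambda+1-s^2$. For small $\delta$ and large $n$, it follows that $|D''|\le1/4$ on $\{|sy|\le\delta\}$. So $|T_n|/\sqrt n\le1+y^2/4$ there. On $\{|sy|>\delta\}$ we have $V(z+sy)-V(z)\le-c$, so both $\bar q$ and $\varphi$ give this set mass $O(e^{-c\tau})=o(1/n)$. By dominated convergence,

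$$
\sqrt n(\sqrt{\bar q}-\sqrt\varphi)\to\tfrac12T\sqrt\varphi\quad\text{in }L^2.
$$

After normalizing, the same holds for $q$, with $T$ replaced by $T-\int T\varphi=\sum_{j=1}^{r+2}v_jH_j$. Here $v_{r+2}=\zeta\kappa$, and $(v_1,\ldots,v_J)$ is an affine function of $\eta$ with constant nonzero Jacobian.

Differentiability in quadratic mean implies local asymptotic normality [van der Vaart and Wellner (1996), Lemma 3.10.11]. That is, $L-L_*\to0$ in probability, where

$$
L_*=\exp\sum_{j=1}^{r+2}\big(v_jZ_j-v_j^2/2\big).
$$

The variables $L$ have mean 1, as does their lognormal limit, so they are uniformly integrable. Since $L_*$ is bounded on $G$, we conclude that $E[|L-L_*|;G]\to0$.

*Step 4: integration.* On the box (11), both $E[L;G]$ and $E[L_*;G]$ are bounded. By dominated convergence, we may replace $\gamma_z(X)L$ by $\gamma_z(X_*)1_{\mathcal M}L_*$ when integrating $L$ against (12) over the box. The error, divided by $b_r(\tau)$, tends to 0 in mean on $G$.

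Consider the measure

$$
\lambda^{r(r+3)/4}\gamma_z(X_*)\,1_{\mathcal M}\,dz\,d\lambda\,P_z(dW^\perp). \tag{13}
$$

It is nonzero by Step 2 and does not depend on $\zeta$. To see that it is finite, take a sequence $\tau_n$ with $\zeta=0$. Then $L_*\ge c$ on $G$ when $|\eta|\le1$. The bound $E[S(\tau);G]\le Cb_r(\tau)$, from the proof of Proposition 5.1, therefore bounds the mass of (13) on the box uniformly in $K_3$.

Now let $K_3\to\infty$. The limiting integrals increase to a continuous function of $(Z_1,\ldots,Z_{r+2})$, uniformly on compact sets by Dini's theorem. Integration over $\eta\in\mathbb R^J$ produces a constant times $\exp(\frac12\sum_{j\le J}Z_j^2)$. By Step 1 and (6), division by $S(0)$ gives the result. The measure $\Omega_r$ is a constant multiple of the image of (13) under $\kappa$. For odd $r$, the reflection $u\mapsto1-u$ preserves (13) and changes the sign of $\kappa$. □

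### 5.3. Integration over $\tau$

PROOF OF THEOREM 4.1. By Proposition 5.1 with $r=3$, the range $\tau\le1$ contributes $O(1/(w\sqrt n))$ to $E[1/B(w);G]$. The range $\tau\ge1$ contributes at most $C\min_{r\le4}b_r(w)$. This proves the lower bound on $B(w)$ in (i).

For the upper bound, let $\bar R=\sqrt n\int_0^{1/\sqrt n}R(\tau)\,d\tau$. Then $1/B(w)\ge c\bar R/(w\sqrt n)$. The Kullback–Leibler divergence from $\varphi$ to $h_\tau$ is $\log\int_0^1e^{\tau W}$, which is at most $C\tau^2M^2$ by Hoeffding's lemma. Fact (b), convexity and the data processing inequality give $-E\log\bar R\le C$. Since $E\bar R=1$, $\log\bar R$ is bounded in probability. Thus $B(w)=O_P(w\sqrt n)$, which suffices when $w\le n^{1/4}$.

Suppose that $w\ge n^{1/4}$ along a subsequence. Let $r\le4$ be the least integer for which $n/w^r$ does not tend to infinity. Pass to a further subsequence on which $(n/w^r)^{1/2}\to\zeta<\infty$. Propositions 5.1 and 5.2, applied to $\tau=wt$, give

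$$
\frac1{B(w)b_r(w)}\ge2\int_1^2t^{r(r-1)/4}\,\Psi_{r,\zeta t^{-r/2}}\,\varphi(t)\,dt+o_P(1).
$$

The integral is bounded away from zero on $G$. This completes the proof of (i).

Under the conditions of (ii), $1/(w\sqrt n)=o(b_r(w))$, so the range $\tau\le1$ is negligible. For $wt\ge1$, Proposition 5.1 supplies the dominating function $Ct^{r(r-1)/4}\varphi(t)$. Hence

$$
\frac1{B(w)b_r(w)}=2\Psi_{r,0}\int_0^\infty t^{r(r-1)/4}\varphi(t)\,dt+o_P(1),
$$

which is the stated formula. To identify $C_1$, use Theorem 3.1 to choose $w_n$ growing so fast that $1/B(w_n)-1/B_\infty\to0$ in probability. Then apply Corollary 3.2. □

PROOF OF THEOREM 4.2. Take $d\ge\max(7,r+4)$. Proposition 5.1, with a sufficiently large index, shows that any fixed range $\tau\le T$ contributes $O(n^{-b/2})=o(n^{-\rho})$ to $E[1/B;G]$. Choose $T\ge1$ so that $p(\tau)\le2A\tau^{-a-1}$ for $\tau>T$.

For (i), put $\tau=tn^{1/r}$, so that $\zeta=t^{-r/2}$. Then

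$$
n^\rho b_r(\tau)p(\tau)\,d\tau\sim At^{-r\beta/2-1}dt,\qquad b_{r+1}(\tau)/b_r(\tau)=t^{r/2}.
$$

Proposition 5.1, with indices $r$ and $r+1$, gives $E[R(\tau);G]/b_r(\tau)\le C\min(1,1/\zeta)$.

On $G$ we have $\Psi_{r,\zeta}\ge c\,\Omega_r\{|\kappa|\le1/\zeta\}$. Proposition 5.2 therefore gives $\Omega_r\{|\kappa|\le1/\zeta\}\le C/\zeta$. It follows that $\int|\kappa|^{-\beta}d\Omega_r<\infty$, and that $\Psi_{r,\zeta}\le C\min(1,1/\zeta)$ on $G$.

Since $0<\beta<1$, the function $t^{-r\beta/2-1}\min(1,t^{r/2})$ is integrable. By dominated convergence,

$$
n^\rho/B=A\int_0^\infty t^{-r\beta/2-1}\,\Psi_{r,t^{-r/2}}\,dt+o_P(1).
$$

The substitution $v=|\kappa|t^{-r/2}$ gives (i), with $C_\pm=(2A/r)\int_{\pm\kappa>0}|\kappa|^{-\beta}d\Omega_r$.

For (ii), note that $\rho=r/2$. By Proposition 5.1 with indices $r+2$ and $r$, respectively, the ranges $T<\tau\le n^{1/(r+1)}$ and $\tau\ge n^{1/r}$ contribute $O(n^{-\rho})$. In between, put $\tau=n^x$. Then

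$$
b_{r+1}(\tau)p(\tau)\,d\tau\sim An^{-\rho}\log n\,dx.
$$

For each $x\in(1/(r+1),1/r)$, Proposition 5.2 applies with index $r+1$ and $\zeta=0$. By bounded convergence,

$$
\frac{n^\rho}{B\log n}=\frac{A}{r(r+1)}\Psi_{r+1,0}+o_P(1).\qquad\square
$$

## 6. Discussion

In this model, enlarging the prior scale eventually weakens the evidence for a true normal null, and it changes which departures from normality the test responds to. A plot of the Bayes factor against $w$ should be read with this in mind. The tail of the hyperprior also matters. Theorems 4.1 and 4.2 support a light tail and a moderate scale, such as the half-normal default of VW, over the inverse gamma priors commonly used for variance components. The piecewise linear exponents resemble the learning coefficients of singular models [Watanabe (2009)], but here they come from a singularity at infinity.

Some questions remain. Theorem 3.1 gives an upper bound for every data set, but convergence only in probability. Theorem 4.1 does not cover data-dependent choices of $w$. We have not evaluated $C_2$, $C_3$ or $C_4$, so we make no claim about the location of the turning point at a given sample size.

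## APPENDIX

PROOF OF LEMMA 5.1. Suppose that the lemma is false. Then there is a sequence of $(\tau,z,s,W)$ along which $\|Q-\Phi\|_\infty\to0$ and $\ell/\delta\to0$, where $\delta=(1+\tau M)^{-1/2}$. We may assume that the same cell $[y',y'']$ attains $\ell$ throughout. Let $[u',u'']$ be its image.

If $Y\sim Q$, then $U=\Phi(z+sY)$ has density $g=g_\tau$, and $|(\log g)''|\le C/\delta^2$. The cell has probability at least $c$, so $g(v)\ge c/\ell$ for some $v\in[u',u'']$. By reflection, we may assume that $N=-(\log g)'(v)\ge0$.

Then $g\ge c/\ell$ on $[v-\delta,v]\cap[0,1]$. Since $g$ integrates to 1, $\min(v,\delta)\le C\ell$. As $\ell/\delta\to0$, we get $u''\le C\ell=o(\delta)$. Consequently $u''\to0$, and $g(u)$ is proportional to $e^{-Nu+o(1)}$ uniformly on $[0,u'']$.

Let $N'=\max(N,1/u'')$, which tends to infinity. Along a subsequence, the conditional law of $N'U$ given $U\le u''$ converges to the law of a variable $T$ that is exponential, truncated exponential or uniform. In each case $T$ has a positive finite density at $0+$.

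For suitable constants $a>0$ and $b$ depending on $N'$,

$$
\Phi^{-1}(t/N')=b+a\{\log t+o(1)\}
$$

locally uniformly in $t>0$. So, conditionally on $Y\le y''$, an increasing affine function of $Y$ converges in law to $\log T$. But $Y$ itself converges conditionally to a truncated normal variable. By the convergence of types theorem, the two limits are affinely related. This is impossible, because $\log T$ has an exponential left tail. □

PROOF OF COROLLARY 3.2. We may assume mean 0 and variance 1. By (5),

$$
n^{-1}\log I(\varphi)\to-\tfrac12\log(2\pi e)=-1.418\ldots
$$

almost surely. Put $A_n(s)=n^{-1}\sum e^{\mp s(Y_i-\bar Y)}$, so that

$$
I(e_\pm)=\Gamma(n)n^{-n}\int_0^\infty s^{-2}\{A_n(s)/s\}^{-n}ds.
$$

By Jensen's inequality $A_n\ge1$, so the range $s\le1/2$ contributes $O(2^{-n})$ to the integral. Almost surely, $A_n(s)\ge ce^{cs}$ for all $s$ once $n$ is large. So the range $s\ge s_0$ also contributes $O(2^{-n})$ if $s_0$ is large.

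On $[1/2,s_0]$, truncate the summands and apply the uniform strong law. By symmetry and the bound on the kurtosis,

$$
\liminf_n\min_s\frac{A_n(s)}s\ge\inf_{s>0}\frac{E\cosh(sY)}s\ge\min_{s>0}\Big(\frac1s+\frac s2+\frac{s^3}{16}\Big)=\frac8{\sqrt{27}}.
$$

Hence

$$
\limsup n^{-1}\log I(e_\pm)\le-1-\log(8/\sqrt{27})=-1.431\ldots,
$$

and $I(e_\pm)/I(\varphi)\to0$.

Finally, $p_0<1$. Indeed, given the other coefficients, $W$ is monotone when $|\xi_1|$ is large. □
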